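# A Short Proof of the Maximum Entropy Formula for Decomposable Anonymized Marginals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data publisher can release several generalized marginals of a table in place of the table itself. Kifer and Gehrke gave a closed form for the maximum entropy distribution consistent with such a release. It applies when the domains are finite, the generalizations of each attribute are nested, and the marginals are decomposable.

We prove this formula by shuffling the rows of the table. Every outcome of the shuffle has the published marginals, and the formula is the probability of seeing a given tuple in a given row. No marginal of the formula has to be computed, and the only outside fact needed is Gibbs' inequality. We then derive their utility comparison, their tight cell bound, and the correctness of their convex hull pruning algorithm for one ungeneralized sensitive attribute.

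## 1. INTRODUCTION

Someone who receives a few marginals of a private table must combine them into an estimate of the whole. Kifer and Gehrke [8] use the maximum entropy estimate, both to measure the utility of a release and to test it for ℓ-diversity. Their marginals are *anonymized*: an attribute may be coarse in one marginal, finer in another, and exact in none. Their Theorem 6.1 gives the estimate in closed form for decomposable marginals. We regard it as their main theorem, since their utility computations and diversity tests rest on it. The conference paper states it without proof.

Figure 1 shows the idea of our proof. Suppose that "young" covers the 20s and 30s, and "old" covers the 40s, 50s and 60s. We publish the marginals (Zip Code, Age Group) and (Age Group, Condition).

| Zip Code | Age Group | Age | Condition |
|---|---|---|---|
| 14850 | young | 20s | Flu |
| 14850 | young | 30s | Gout |
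| 14853 | young | 20s | Flu |
| 14853 | old | 40s | Heart |
| 14850 | old | 60s | Flu |

**Figure 1: A Base Table**

Put the rows in random order, shuffle the conditions within each age group, and redraw each age uniformly within its group. None of this changes either marginal. Any fixed row now equals (14850, 30s, Flu) with probability $\frac25\cdot\frac23\cdot\frac12$, and this product is the formula of [8]. So the formula is an average of tables with the right marginals, and it has the right marginals too. A standard use of Gibbs' inequality then shows that it maximizes entropy.

Section 2 fixes notation, and Section 3 gives this argument for every decomposable collection. Section 4 derives the utility comparison [8, Theorem 6.3] and the cell bound [8, Equation 7]. Section 5 proves the other principal result of [8], the correctness of pruning (Theorem 7.1 there). Section 6 credits the ideas we use. The theorems belong to [8]. Our contribution is the proofs, which assume no result from that paper or from the theory of graphical models.

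## 2. PRELIMINARIES

We first describe generalized tables, and then the collections of marginals to which the theorem applies.

### 2.1 Tables and Hierarchies

Each attribute $B$ has a finite domain and a chain of nested generalizations. These form a *hierarchy*: a rooted tree whose levels are the generalizations and whose leaves are the values of $B$. Nodes on the same level may have different numbers of children.

The *induced attribute* $L_k^{(B)}$ records the $k$th step of the path from the root to a value of $B$. A set of induced attributes is *closed* if, whenever it contains $L_k^{(B)}$, it contains $L_j^{(B)}$ for all $j<k$.

Tuples range over the product of the attribute domains. A table $T$ is a list of $N\ge1$ tuples, called rows, which we display with one column per induced attribute. For a set $E$ of induced attributes, $t_E$ is the projection of a tuple $t$ onto $E$, and $T_E(t)$ is the number of rows that agree with $t$ on $E$. When $E$ is closed, $T_E$ is an *anonymized marginal*.

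### 2.2 Decomposable Marginals

**DEFINITION 2.1 (PERFECT SEQUENCE).** *Given sets $E_1,\dots,E_p$, let $S_i=E_i\cap(E_1\cup\dots\cup E_{i-1})$, so that $S_1=\emptyset$. The sequence is* perfect *if each $i\ge2$ has a* parent *$\pi(i)<i$ with $S_i\subseteq E_{\pi(i)}$.*

Fix a perfect sequence of closed sets, and let $V$ be their union. This includes the setting of [8]. There the $E_i$ are the maximal cliques of the interaction graph, which joins two induced attributes when they are published together. Each maximal clique is required to be published, so it is closed. Any other published marginal is a projection of one of these and adds no constraint.

The induced attributes of $B$ in $V$ lead from the root to an ancestor of $t.B$ (the root itself if there are none). Let $n_B(t)$ be the number of leaves under that node, with a leaf counting itself. This is $\mathrm{child}(t,L^{(B)}_{max})$ in [8]. Closure gives the one fact about hierarchies that we need:

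> $(\ast)$ For each $B$, a single $E_i$ contains all the induced attributes of $B$ that are in $V$.

Indeed, take any $E_i$ that contains the deepest of them.

**DEFINITION 2.2 (CONSISTENCY).** *A distribution $R$ on tuples is* consistent *if, for all $i$ and $t$, a tuple drawn from $R$ agrees with $t$ on $E_i$ with probability $T_{E_i}(t)/N$.*

We write $H(R)=-\sum_t R(t)\log R(t)$ and $\mathrm{KL}(R\|Q)=\sum_t R(t)\log\frac{R(t)}{Q(t)}$, summing over $t$ with $R(t)>0$. *Gibbs' inequality* says that $\mathrm{KL}(R\|Q)\ge0$ for distributions $R,Q$ on a finite set, with equality only if $R=Q$.

## 3. THE MAXIMUM ENTROPY DISTRIBUTION

This section explains where existing proofs do their work (Section 3.1) and then gives a proof that avoids that work (Section 3.2).

### 3.1 Current Proofs

For ordinary marginals, optimality follows quickly once the product formula is known to be consistent [1, 2, 11]. We know three ways to establish consistency.

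1. *Sum the formula.* Add or remove one clique at a time and check the marginals by induction [4, 7, 9].
2. *Sample one tuple* clique by clique (see [16] for a recent use). This is the shortest route. Normalization is automatic, but one still shows by induction that each draw has the published distribution.
3. *Count all tables* with the given marginals. Their weighted number is a ratio of products of factorials, and the formula is a quotient of two such counts [13].

To reach anonymized marginals through the reduction in [8], one must then transfer the result. The product of the induced domains has cells that correspond to no tuple, and these must get no mass. Spreading mass over leaves also adds an entropy term, which must be shown not to move the optimum.

In the proof below, the marginals are correct in every outcome, so there is no induction on distributions and no count of tables. The proof takes place on the original domain, so there is nothing to transfer. The final entropy step is the classical one.

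### 3.2 A Proof by Shuffling

**THEOREM 3.1 (CLOSED FORM [8, Theorem 6.1]).** *Let $E_1,\dots,E_p$ be a perfect sequence of closed sets. The unique consistent distribution of maximum entropy is*

$$
Q(t)=\prod_{i=1}^{p}\frac{T_{E_i}(t)}{T_{S_i}(t)}\;\prod_B\frac1{n_B(t)},\tag{1}
$$

*where $Q(t)=0$ if some $T_{E_i}(t)$ is zero.*

Since $T_{S_1}(t)=N$, this is Equation 6 of [8].

**PROOF.** Put $T^0=T$ and $\pi(1)=0$. Build a table $T^*$ in three steps, using fresh randomness for each choice.

- **Shuffle.** For $i=1,\dots,p$, copy $T^{\pi(i)}$, and within each class of rows that agree on $S_i$, permute the rows uniformly at random. Call the result $T^i$.
- **Paste.** Put the columns $E_i$ of the tables $T^i$ side by side. There is no conflict: a column of $E_i$ that is already present lies in $S_i\subseteq E_{\pi(i)}$, and the $i$th shuffle left it unchanged.
- **Refine.** By $(\ast)$, each pasted row names a node in each hierarchy. Replace each such node by a uniformly random leaf under it.

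*Every row of $T^*$ has distribution $Q$.* Row $m$ equals $t$ exactly when row $m$ of each $T^i$ agrees with $t$ on $E_i$ and the right leaves are drawn. Given agreement before step $i$, row $m$ of $T^i$ is uniform among the $T_{S_i}(t)$ rows that agree with $t$ on $S_i$. Of these, $T_{E_i}(t)$ agree with $t$ on $E_i$. The leaves are then right with probability $\prod_B 1/n_B(t)$. Multiplying gives (1).

*$Q$ is consistent.* The columns $E_i$ of $T^*$ are those of $T$ with the rows reordered, so the empirical distribution of $T^*$ is always consistent. Its expectation is $Q$.

*$Q$ is optimal.* Let $R$ be consistent. If $R(t)>0$, then every $T_{E_i}(t)$ is positive, so $Q(t)>0$. Where $Q>0$, Equation (1) and $(\ast)$ write $\log Q(t)$ as a sum of terms, each depending on a single projection $t_{E_i}$. Each term has the same mean under $R$ as under $Q$, so $\sum_tR(t)\log Q(t)=-H(Q)$. Hence

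$$
H(Q)-H(R)=\mathrm{KL}(R\|Q),\tag{2}
$$

which is positive unless $R=Q$. ∎

The argument needs no change for empty cells, unbalanced hierarchies, disconnected interaction graphs, or attributes that are never published.

## 4. UTILITY AND CELL BOUNDS

Two more statements of [8] can be read off the proof. Let $P$ be the empirical distribution of $T$. The loss of utility of a release is measured by $\mathrm{KL}(P\|Q)$.

**COROLLARY 4.1 (MONOTONICITY [8, Theorem 6.3]).** *Let $G$ and $G'$ be interaction graphs whose maximal cliques form perfect sequences of closed sets, and let $Q$ and $Q'$ be their maximum entropy distributions for $T$. If $G'$ is a subgraph of $G$, possibly with fewer vertices, then $\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|Q')$.*

**PROOF.** Every clique of $G'$ lies in a maximal clique of $G$. So $Q$ is consistent for $G'$, and $H(Q)\le H(Q')$. Subtract $H(P)$ from both sides and apply (2) with $R=P$. ∎

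Publishing more therefore never hurts the estimate. For the next result we choose the permutations deliberately.

**COROLLARY 4.2 (TIGHT CELL BOUND [8, Equation 7]).** *Under the assumptions of Theorem 3.1, the largest number of copies of $t$ in a table with the published marginals is $k=\min_iT_{E_i}(t)$.*

**PROOF.** Every copy of $t$ is counted by every $T_{E_i}(t)$, so there are at most $k$. To attain $k$, shuffle so that the first $k$ rows of each $T^i$ agree with $t$ on $E_i$. This is possible at step $i$ because the first $k$ rows of $T^{\pi(i)}$ lie in the class that agrees with $t$ on $S_i$, and that class has at least $k$ suitable rows. Finally, refine the first $k$ pasted rows to $t$. ∎

## 5. ALGORITHMS

We now turn to the pruning algorithm of [8]. We describe it in Section 5.1 and prove it correct by an exchange argument in Section 5.2.

### 5.1 Checking for Diversity

As in [8, Section 7], there is one sensitive attribute $C$, and a marginal either contains it exactly or omits it. Write a tuple as $(x,s)$, where $s$ is the sensitive value. Vectors are nonnegative and indexed by sensitive values. They are multiplied and divided coordinatewise, with $1/0$ read as $0$.

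**DEFINITION 5.1 (BAD VECTOR).** *Fix $c>0$ and an integer $\ell\ge1$. A vector with entries $u_{(1)}\ge u_{(2)}\ge\cdots$ is* $(c,\ell)$-diverse *if $u_{(1)}\le c\sum_{j\ge\ell}u_{(j)}$, and* bad *otherwise. A nonsensitive tuple $x$* violates maxent ℓ-diversity *if $Q(x,\cdot)$ is bad.*

Diversity is a system of homogeneous linear inequalities: $u_h\le c\sum_{s\in A}u_s$ for every value $h$ and every set $A$ that omits $\ell-1$ of the values. (Take $A=\emptyset$ if there are fewer than $\ell$ values.) So *a nonnegative combination of diverse vectors is diverse*. We use no other property of diversity.

A *junction tree* is a tree whose nodes are sets, such that the nodes containing any given element form a subtree. The algorithm takes a rooted junction tree $J$ on those $E_i$ that contain $C$. At each node $v$ it keeps a table $I_v$ of *groups*. A group is an assignment to the nonsensitive columns of $I_v$, together with a vector. Initially $I_v$ holds the nonzero count vectors of $T_v$.

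The algorithm processes the root, where processing a node $v$ means the following.

1. For each child $z$ in turn, process $z$ and join $I_z$ into $I_v$, multiplying vectors and dividing by $T_{v\cap z}$. After each join, prune $I_v$ with key $v$.
2. If $v$ is not the root, prune $I_v$ with key $v\cap\mathrm{parent}(v)$.

To *prune with key $K$*, divide the groups into blocks by their values on $K\setminus\{C\}$. Then delete groups so that every deleted vector is a nonnegative combination of vectors retained in its block. The rule in [8], which retains the vertices of each block's convex hull, is a special case.

### 5.2 Correctness

Let $W$ be the set of nonsensitive induced attributes that occur in $J$. For an assignment $y$ to $W$, the vector that would be computed without pruning is

$$
F(y)=\prod_{\text{nodes }v}T_v(y,\cdot)\Big/\prod_{\text{edges }vz}T_{v\cap z}(y,\cdot).
$$

We first justify ignoring everything outside $J$, which is the role of Propositions 7.1 and 7.3 in [8].

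**PROPOSITION 5.1.** *There is a scalar function $g\ge0$ with $Q(x,\cdot)=g(x)F(x_W)$. If $F(y)\ne0$, then $y=x_W$ for some $x$ with $g(x)>0$.*

**PROOF.** Connect each $E_i$, $i\ge2$, to $E_{\pi(i)}$. Among the sets containing a given induced attribute, every one but the first has a parent that contains it too. So this is a junction tree $J^+$, and the sets containing $C$ form a subtree of it.

List the nodes of $J$ with parents before children, and then the other sets by increasing distance in $J^+$ from that subtree. Each set after the first has an earlier neighbor through which all its paths to earlier sets pass, in $J$ or in $J^+$ respectively. That neighbor contains everything it shares with the earlier sets, so the list is perfect.

Apply Theorem 3.1 to this list. The constraints are the same, so $Q$ is the same. The nodes of $J$ contribute $F(x_W)/N$ to (1), and the other factors do not depend on $s$. This gives $g$.

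If $F(y)$ is positive at $s$, then with positive probability the shuffles for the nodes of $J$ put $(y,s)$ in the first row. Finishing the construction gives a tuple $(x,s)$ with $x_W=y$ and $Q(x,s)>0$. Hence $g(x)>0$. ∎

**THEOREM 5.1 (PRUNING [8, Theorem 7.1]).** *In the setting of Section 5.1, some $x$ violates maxent ℓ-diversity if and only if the final table $I_{root}$ has a group with a bad vector. Every such group contains a violating $x$.*

**PROOF.** At any moment, the *current factors* are the tables $I_v$ not yet joined into a parent, and the reciprocals $1/T_{v\cap z}$ for the edges not yet used. Call an assignment $y$ to $W$ *alive* if it projects to a group of every current $I_v$. For such $y$, the product of the current factors is $F(y)$.

Suppose $x$ is a violation. By Proposition 5.1, $F(x_W)$ is bad. In particular it is nonzero, so $x_W$ is initially alive. We show that there is always an alive $y$ with $F(y)$ bad.

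A join does not change which assignments are alive. So suppose that pruning $I_v$ with key $K$ deletes the group of $y$. Its vector is a nonnegative combination $\sum_k\alpha_ku_k$ of vectors retained in its block. If $w$ is the product of the other current factors at $y$, then

$$F(y)=\sum_k\alpha_k\,(w\,u_k),$$

so some $w\,u_k$ is bad. Overwrite $y$ with the assignment of that retained group.

This changes only attributes of $I_v$ outside $K$, and these occur in no other current factor. Indeed, every other factor has its attributes in nodes not merged into $I_v$. A path from a merged node to such a node passes through $v$, and in Step 2 also through its parent. By the junction tree property, every shared attribute lies in $K$. The new assignment is therefore alive, and its vector is the bad vector $w\,u_k$.

At the end, $I_{root}$ is the only factor, so it has a bad group. Conversely, any bad group $y$ of $I_{root}$ has vector $F(y)\ne0$. Proposition 5.1 gives an $x$ with $x_W=y$ for which $Q(x,\cdot)$ is a positive multiple of $F(y)$, and hence bad. ∎

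Pruning may discard a particular violation, but it always keeps another one.

## 6. RELATED WORK

The product formula for ordinary marginals is classical [9, 11, 12]. Vorob'ev [17] showed that decomposable marginals which agree on their overlaps have a joint extension. We do not reprove that theorem: in [8] the marginals come from a table, and our proof exploits this. Equation (2) is an instance of Csiszár's Pythagorean identity [2], and our derivation of it is the usual one. Atserias and Kolaitis [1] reproduce Malvestuto's version [11] for two marginals.

Exchanging values between rows while preserving marginals is the data swapping of Dalenius and Reiss [3]. Dobra [5] showed that simple swaps connect all tables with given decomposable marginals. The closest work to ours is by Mano [13]. For ordinary decomposable models, he shows that the mean table, conditional on the marginals, is the closed-form estimate. He also notes that this mean has the given marginals, and recalls that such tables can be sampled by urn schemes. He evaluates the mean using the factorial formula in [9, Lemma 4.21]. Thus neither the random table nor its mean is new for ordinary marginals. What we add is to compute the mean by following one row, and to use this as the whole consistency proof, with hierarchies included.

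For ordinary marginals, the bound in Corollary 4.2 is due to Dobra and Fienberg [6]. The case of Corollary 4.1 with equal vertex sets is credited in [8] to Malvestuto [12]. The convexity used in Section 5 underlies the monotonicity of ℓ-diversity [10]. Discarding redundant vectors during variable elimination, and moving to an extreme point one factor at a time, are standard ideas for credal networks [14, 15].

## 7. CONCLUSIONS AND FUTURE WORK

For decomposable anonymized marginals, the maximum entropy estimate is the average of the tables produced by shuffling and refining the original. Random permutations give the closed form, and chosen permutations give the largest possible cell counts. The hierarchies enter only through $(\ast)$. It would be interesting to know which releases with non-nested generalizations admit a similar construction.
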